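\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A de Finetti theorem and an exact martingale test for autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note describes all random sequences in $\R^d$, with fixed initial values,
  whose finite-dimensional densities exist and depend only on
  the sums of lagged products up to lag $p$ and on the last $p$ observations.
  They are the mixtures of non-explosive Gaussian autoregressions of order $p$
  forced by a deterministic solution of the adjoint equation.
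  No stationarity, recurrence, or moment condition is needed.
  This gives all martingale tests that can be computed from those statistics.
  From the information that the statistics discard
  I then construct a single process that is a martingale, in its own filtration,
  under every Gaussian autoregression of order $p$ without intercept,
  whatever its roots.
  It grows at the best possible exponential rate
  under every stationary ergodic alternative with densities and finite variance.
\end{abstract}

\section{Introduction}

A \emph{martingale test} of a probability measure
is a nonnegative martingale, in the filtration of the observations,
with initial value 1.
By Ville's inequality \cite{ville}
the probability that it ever reaches $1/\delta$ is at most $\delta$.
Vovk \cite{vovk} used such tests to obtain confidence intervals,
valid at all times simultaneously,
for the coefficient of a scalar autoregression.
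His tests are mixtures of likelihood ratios
and are computed from two running sums.
He also raised the problem of testing the model itself online,
and remarked that alternatives taken from inside the model would not be enough.

This suggests two questions.
What are all the martingale tests that can be computed from the running sums?
And can the information that the sums discard
be turned into an efficient test of the model?
I will answer both for the model
\begin{equation}\label{eq:model}
  y_t = A_1y_{t-1}+\dots+A_py_{t-p}+\epsilon_t,
  \quad t=1,2,\ldots,
\end{equation}
where $y_t\in\R^d$, the values $y_{1-p},\ldots,y_0$ are constants,
and the $\epsilon_t$ are independent $N(0,\Omega)$.
The numbers $d,p\ge1$ are fixed, $\Omega$ is any positive definite matrix,
and $A=(A_1,\ldots,A_p)$ is arbitrary.
Call $A$ \emph{non-explosive} if $\det(I-\sum_jA_jz^j)\ne0$ for $|z|<1$,
and \emph{stable} if this holds for $|z|\le1$.

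Put $x_T=(y_{T-p+1},\ldots,y_T)$ and
\begin{equation*}
  \Gamma(T)=(\Gamma_0(T),\ldots,\Gamma_p(T)),
  \qquad
  \Gamma_j(T)=\sum_{t=1}^T y_ty_{t-j}'.
\end{equation*}
The \emph{summary} at time $T$ is $\sigma_T=(\Gamma(T),x_T)$.
It can be updated online,
and it determines the least-squares statistics, including the sums in \cite{vovk}.
A law of $(y_1,y_2,\ldots)$ will be called \emph{summarizable}
if, for each $T$, the vector $(y_1,\ldots,y_T)$ has a Lebesgue density
that is a Borel function of $\sigma_T$.

Every law (\ref{eq:model}) is summarizable.
Multiplying its densities by a martingale test of the form $S_T=S_T(\sigma_T)$
gives the densities of a summarizable law,
and all summarizable laws arise in this way.
So the first question asks for a de Finetti theorem for autoregression.
One might expect the extreme summarizable laws to be the laws (\ref{eq:model}).
This fails in both directions:
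explosive autoregressions need not be extreme,
and the Gaussian random walk with drift is extreme.

Let $\Theta$ be the set of triples $\theta=(A,\Omega,g)$
in which $A$ is non-explosive, $\Omega$ is positive definite,
and $g=(g_1,g_2,\ldots)$ is a sequence in $\R^d$
satisfying the \emph{adjoint equation}
\begin{equation}\label{eq:adjoint}
  g_t=A_1'g_{t+1}+\dots+A_p'g_{t+p},
  \quad t=1,2,\ldots.
\end{equation}
Let $P_\theta$ be the law of
\begin{equation*}
  y_t = A_1y_{t-1}+\dots+A_py_{t-p}+\Omega g_t+\epsilon_t,
\end{equation*}
with $\epsilon_t$ as before,
and let $f_{\theta,T}$ be the corresponding density of $(y_1,\ldots,y_T)$.

\begin{theorem}\label{thm:representation}
  A law $P$ is summarizable if and only if
  $P=\int P_\theta\,\mu(\mathrm{d}\theta)$
  for a probability measure $\mu$ on $\Theta$.
  This $\mu$ is unique.
  If, in addition, $\sum_{t\le T}|y_t|^2=O(T)$ almost surely,
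  then $\mu$ is concentrated on triples with stable $A$ and $g=0$.
\end{theorem}

\begin{corollary}\label{cor:tests}
  Let $f_T$ be the densities of any law (\ref{eq:model}).
  Up to null sets, its martingale tests of the form $S_T=S_T(\sigma_T)$
  are exactly the mixtures
  $S_T=\int (f_{\theta,T}/f_T)\,\mu(\mathrm{d}\theta)$.
\end{corollary}

For the second question,
call $Q$ a \emph{regular alternative}
if it is the law of a stationary ergodic sequence in $\R^d$
with finite second moments and with finite-dimensional densities.
Its values at times $1-p,\ldots,0$ serve as $x_0$.
Let $A_Q$ be the coefficients of the best linear predictor of $y_t$ from $x_{t-1}$,
without intercept,
and let $\Omega_Q$ be the second-moment matrix of its error.
Write $P_Q$ for the law (\ref{eq:model}) with these parameters,
$h(Q)\in[-\infty,\infty)$ for the differential entropy rate of $Q$, and
\begin{equation*}
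  \Delta(Q)=\tfrac12\ln\det(2\pi \mathrm{e}\,\Omega_Q)-h(Q).
\end{equation*}
This is the Kullback--Leibler divergence rate of $Q$ from $P_Q$.
It lies in $[0,\infty]$
and vanishes only if $Q$ itself satisfies (\ref{eq:model}).
In the next theorem statistics may depend measurably on $x_0$,
and conditions on them are understood to hold for every $x_0$.

\begin{theorem}\label{thm:test}
  There are nonnegative statistics $S^*_T=S^*_T(x_0,y_1,\ldots,y_T)$,
  with $S^*_0=1$, that form a martingale in their own filtration
  under every summarizable law,
  and in particular under every law (\ref{eq:model}).
  For every regular alternative $Q$ the following hold $Q$-almost surely.
  \begin{enumerate}
  \item[(a)] $T^{-1}\ln S^*_T\to\Delta(Q)$.
  \item[(b)] Any given nonnegative statistics $S_T$
    with $P_Q$-expectation at most 1
    satisfy $\limsup T^{-1}\ln S_T\le\Delta(Q)$.
  \item[(c)] Any given martingale test of $P_Q$ of the form $S_T=S_T(\sigma_T)$
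    satisfies $\limsup T^{-1}\ln S_T\le0$.
  \end{enumerate}
\end{theorem}

A confidence region of the kind used in \cite{vovk} becomes empty
only when every parameter value, including that of $P_Q$, has been rejected.
By (c), martingale tests computed from the summary
never do this at an exponential rate against a regular alternative.
By (a) and (b), the single process $S^*$ does it at the best rate there is.

\section{Derivation of the representation}

Let $\EE$ be the space of tuples $\Lambda=(\Lambda_0,\ldots,\Lambda_p)$
of real $d\times d$ matrices with $\Lambda_0$ symmetric,
with the inner product
\begin{equation*}
  \langle\Lambda,\Gamma\rangle
  =\tr(\Lambda_0\Gamma_0)+2\sum_{j=1}^p\tr(\Lambda_j'\Gamma_j).
\end{equation*}
Put $\Lambda_{-j}=\Lambda_j'$, and $\Lambda_j=0$ for $|j|>p$.
Let $\Lambda^{[n]}$ be the block Toeplitz matrix $(\Lambda_{s-t})_{s,t=1}^n$.
For $1\le t\le T-p$,
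\begin{equation}\label{eq:gradient}
  \nabla_{y_t}\langle\Lambda,\Gamma(T)\rangle
  =2\sum_{|j|\le p}\Lambda_jy_{t-j}.
\end{equation}

Set $n_0=(2p+1)(d+1)$.
Regard $\Gamma(T)$ as a function of $n\ge n_0$ consecutive observations
among $y_1,\ldots,y_{T-p}$, all others being fixed.
The \emph{spike point} is the point at which the $(2p+1)i$-th of these observations
is the $i$th unit vector, $i=1,\ldots,d$, and the rest are zero.
There the gradient (\ref{eq:gradient}), taken $j\in\{0,\ldots,p\}$ steps
after the $i$th spike, is twice the $i$th column of $\Lambda_j$.
Hence the derivative of $\Gamma(T)$ at the spike point is onto $\EE$.
Being polynomial, the map is then a submersion almost everywhere.

Given any $(A,\Omega)$, put $F_0=\Omega^{-1/2}$, $F_j=-\Omega^{-1/2}A_j$, and
\begin{equation}\label{eq:K}
  e_t=\sum_{j=0}^pF_jy_{t-j},
  \qquad
  K_j=\sum_{i=0}^{p-j}F_i'F_{i+j}.
\end{equation}
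Comparing gradients in $y_1,\ldots,y_{T-p}$, we obtain
\begin{equation}\label{eq:energy}
  \sum_{t=1}^T|e_t|^2
  =\langle K,\Gamma(T)\rangle+\text{a function of $(x_0,x_T)$}.
\end{equation}
So the laws (\ref{eq:model}) are summarizable.
Under $P_\theta$ the vectors $e_t-\gamma_t$, where $\gamma_t=\Omega^{1/2}g_t$,
are independent $N(0,I)$, and (\ref{eq:adjoint}) reads
\begin{equation}\label{eq:adjoint2}
  \sum_{i=0}^pF_i'\gamma_{t+i}=0,
  \quad t=1,2,\ldots.
\end{equation}
This says that $\sum_{t\le T}\gamma_t'e_t$ does not involve $y_1,\ldots,y_{T-p}$.
Therefore each $P_\theta$, and each mixture of them, is summarizable.

For the converse, fix a summarizable $P$.
Let $\TT_n$ be the completed $\sigma$-algebra generated by $y_{n+1},y_{n+2},\ldots$,
and let $\TT=\cap_n\TT_n$.
The path may run off to infinity,
so we cannot wait for it to return to a state and then permute its excursions.
Instead we will freeze a sparse set of observations and rotate the rest.

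\subsection*{Step 1: blocks are conditionally Gaussian}

I will use the following theorem of Freedman \cite{freedman},
in its vector form \cite{dawid}.
Let $r_1,r_2,\ldots$ be random column vectors
such that the matrix $(r_1,\ldots,r_i)$ has the same law as $(r_1,\ldots,r_i)O$
for every $i$ and every orthogonal $i\times i$ matrix $O$.
Then $C=\lim_i i^{-1}\sum_{j\le i}r_jr_j'$ exists almost surely,
and given $C$ the $r_j$ are independent $N(0,C)$.

Fix $n\ge1$ and put $\ell=n+p$.
Cut the path into blocks of length $n$ divided by separators of length $p$.
The $k$th block and its pair of separators are the column vectors
\begin{equation*}
  w_k=(y_{(k-1)\ell+1},\ldots,y_{(k-1)\ell+n})\in\R^{nd},
  \qquad
  b_k=(x_{(k-1)\ell},x_{k\ell})\in\R^{2pd}.
\end{equation*}
Let $W_N=(w_1,\ldots,w_N)$ and $B_N=(b_1,\ldots,b_N)$.
Every observation within $p$ steps of the block $w_k$ belongs to $w_k$ or $b_k$.
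Hence $\sigma_{N\ell}$ is a function of $B_N$, $W_NW_N'$, and $W_NB_N'$.

The spaces $\ker B_N\subseteq\R^N\subset\ell^2$ increase with $N$,
gain at most one dimension at each step, and have dimension at least $N-2pd$.
Whenever a dimension is gained,
take the new orthogonal unit vector whose $N$th coordinate is positive.
This gives orthonormal sequences $a_i=(a_{ik})_{k\ge1}$, $i=1,2,\ldots$,
an initial segment of which spans $\ker B_N$ and depends only on $B_N$.
Define the recursive residuals
\begin{equation*}
  r_i=\sum_k a_{ik}w_k.
\end{equation*}

For an orthogonal $i\times i$ matrix $O$,
let $\tau_O$ be the transformation of paths
that replaces $(r_1,\ldots,r_i)$ by $(r_1,\ldots,r_i)O$.
It keeps the separators,
and it keeps the components of the rows of $(w_1,w_2,\ldots)$
orthogonal to $a_1,\ldots,a_i$.
For $N\ge i+2pd$ it multiplies $W_N$ on the right
by an orthogonal matrix that depends only on $B_N$ and fixes the rows of $B_N$.
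So it preserves both Lebesgue measure and $\sigma_{N\ell}$,
and therefore it preserves $P$.

Let $\II$ be the $\sigma$-algebra of events invariant under all $\tau_O$.
The separators and $C$ are $\II$-measurable.
Freedman's theorem applies to $P(\cdot\mid E)$
for every $E\in\II$ of positive probability.
Thus, given $\II$, the $r_i$ are independent $N(0,C)$.
The vectors $r_1,\ldots,r_{nd}$ have a joint density,
because $W_N$ has a density given $B_N$.
So they are almost surely linearly independent, and $C$ is positive definite.
Since $W_NW_N'-\sum_{i\le N-2pd}r_ir_i'$ is positive semidefinite,
\begin{equation}\label{eq:excitation}
  \lambda_{\min}(W_NW_N')\to\infty
  \quad\text{almost surely}.
\end{equation}

Now apply (\ref{eq:excitation}) with $3n+2p$ in place of $n$.
The $k$th of these longer blocks contains $b_{3k-1}$ as a subvector.
Returning to blocks of length $n$, we conclude that
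\begin{equation}\label{eq:excitation2}
  \lambda_{\min}(B_NB_N')\to\infty
  \quad\text{almost surely}.
\end{equation}
Consequently $\sum_ia_{ik}^2=1-\lim_Nb_k'(B_NB_N')^{-1}b_k=1$ for each $k$,
and $(a_i)$ is an orthonormal basis of $\ell^2$.
The series $\sum_ia_{ik}r_i$, $k=1,2,\ldots$, therefore converge almost surely,
and given $\II$ their sums are independent $N(0,C)$.

The partial sum of the $k$th series over the basis of $\ker B_N$
is $w_k-M_Nb_k$, where $M_N=W_NB_N'(B_NB_N')^{-1}$.
The $b_k$ span $\R^{2pd}$, so $M_N$ converges almost surely to some $M$.
Each $\tau_O$ preserves $M_N$ for large $N$, so $M$ is $\II$-measurable.
We have shown that
\begin{equation}\label{eq:blocks}
  \text{given $\II$, the blocks $w_k$ are independent $N(Mb_k,C)$.}
\end{equation}

By (\ref{eq:excitation2}) and (\ref{eq:blocks}),
the least-squares estimate based on blocks $k_0,\ldots,N$
converges to $M$ in probability for every $k_0$.
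The average of $(w_k-Mb_k)(w_k-Mb_k)'$ over these blocks converges to $C$.
Hence $M$ and $C$ are $\TT$-measurable.

\subsection*{Step 2: the precision matrix is banded and Toeplitz}

Let $n\ge n_0$.
Let $\OO$ be generated by all observations outside $w_1$ and $w_2$,
and $\OO_T$ by those of them that are made by time $T$.
By Step 1, the conditional density of $(w_1,w_2)$ given $\OO$ is
\begin{equation*}
  \rho(w_1,w_2)\propto\exp\left(-\frac{q_1(w_1)+q_2(w_2)}{2}\right),
  \quad
  q_k(w)=(w-Mb_k)'C^{-1}(w-Mb_k).
\end{equation*}

For fixed separators we can write $\Gamma(2\ell)=\Psi_1(w_1)+\Psi_2(w_2)$,
where $\Psi_1=\Gamma(\ell)$.
For $T\ge2\ell$, summarizability shows that
the conditional density $\rho_T$ of $(w_1,w_2)$ given $\OO_T$
depends on its argument only through $\Psi_1+\Psi_2$.
At almost every argument we have $\rho_T=\Expect(\rho\mid\OO_T)\to\rho$
almost surely.
By Fubini's theorem, for almost every value of the outside observations
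the polynomial $q_1+q_2$ equals almost everywhere
a Borel function of $\Psi_1+\Psi_2$.

Fix such a value.
Let $w_2^*$ be the spike point and $w_1^*$ an arbitrary point.
Near $(w_1^*,w_2^*)$ the map $\Psi_1+\Psi_2$ is a submersion
and can be completed to a coordinate system.
By Fubini's theorem and continuity,
$q_1+q_2$ does not depend there on the added coordinates.
So for some $K\in\EE$,
\begin{equation*}
  \nabla q_1(w_1^*)=\nabla\langle K,\Psi_1\rangle(w_1^*),
  \qquad
  \nabla q_2(w_2^*)=\nabla\langle K,\Psi_2\rangle(w_2^*).
\end{equation*}
The second equation determines $K$, which is therefore the same for all $w_1^*$.
The first then gives $q_1=\langle K,\Psi_1\rangle+\text{const}$.
In particular $C^{-1}=K^{[n]}$,
and since $n>p$ this shows that $K$ is $\TT$-measurable.
Conditioning also on $w_2$, we find that the density of $(y_1,\ldots,y_n)$
given $\TT_n$ is proportional to
\begin{equation}\label{eq:gibbs}
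  \exp\left(-\tfrac12\langle K,\Gamma(n+p)\rangle\right).
\end{equation}

The tuple $K$ does not depend on $n$.
Indeed, if we take (\ref{eq:gibbs}) for some $m>n$
and condition further on $y_{n+1},\ldots,y_m$,
we obtain (\ref{eq:gibbs}) for $n$ with the tuple found for $m$,
and the precision matrix determines the tuple.
All the matrices $K^{[n]}$ are positive definite.

\subsection*{Step 3: recovering the autoregression}

Since all $K^{[n]}$ are positive definite,
$K(z)=\sum_{|j|\le p}K_jz^j$ is positive semidefinite for $|z|=1$.
Its determinant is not identically zero:
otherwise $K(z)v(z)=0$ for a nonzero vector polynomial $v$,
whose coefficients would form a null vector of some $K^{[n]}$.

Under these two conditions the matrix Fej\'er--Riesz theorem
(see, e.g., \cite{ephremidze}) gives $K(z)=F(z)^*F(z)$ for $|z|=1$,
where $F$ is a matrix polynomial of degree at most $p$
with $\det F(z)\ne0$ for $|z|<1$.
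It is unique up to a constant unitary factor on the left.
So there is exactly one pair $(A,\Omega)$ with non-explosive $A$
that satisfies (\ref{eq:K}).
It is real by uniqueness.
It is a Borel function of $K$, as the map $(A,\Omega)\mapsto K$
is continuous and injective on a Borel set.
Define $e=(e_1,e_2,\ldots)$ by (\ref{eq:K}).

Let $V_n$ be the space of sequences $(\sum_jF_jv_{t-j})_{t\ge1}$
in which $v$ vanishes outside $\{1,\ldots,n\}$.
Its elements are supported by $\{1,\ldots,n+p\}$,
so the orthogonal projection $\Pi_n$ onto $V_n$ makes sense for all sequences.
A sequence $\gamma$ is orthogonal to all $V_n$
if and only if it satisfies (\ref{eq:adjoint2}).

The union of the $V_n$ is dense among square-summable sequences.
To see this, let $g$ satisfy (\ref{eq:adjoint}) and tend to zero.
The vectors $G_t=(g_t,\ldots,g_{t+p-1})$ satisfy
\begin{equation}\label{eq:companion}
  G_t=\mathcal{A}G_{t+1},
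\end{equation}
where the companion matrix $\mathcal{A}$ has spectral radius at most 1.
All $G_t$ lie in $\cap_k\operatorname{range}\mathcal{A}^k$.
On this space $\mathcal{A}$ is invertible,
and the eigenvalues of its inverse have modulus at least 1.
The powers of the inverse tend to zero on the span of the $G_t$,
which is invariant under it.
Hence that span is $\{0\}$.

Let $e^\circ$ be the sequence $e$ computed with $y_1,\ldots,y_n$ replaced by zero.
Then $e-e^\circ\in V_n$, so
\begin{equation}\label{eq:outside}
  (I-\Pi_n)e=(I-\Pi_n)e^\circ
\end{equation}
is $\TT_n$-measurable.
Given $\TT_n$, the map $(y_1,\ldots,y_n)\mapsto\Pi_ne$
is an affine bijection onto $V_n$,
and by (\ref{eq:energy}) the density (\ref{eq:gibbs})
is proportional to $\exp(-|\Pi_ne|^2/2)$.
Thus $\Pi_ne$ is a standard Gaussian vector in $V_n$ given $\TT_n$,
and hence given $\TT$.

Choose an orthonormal basis adapted to $V_1\subset V_2\subset\cdots$.
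Given $\TT$, the coordinates of $e$ in this basis are independent $N(0,1)$.
As the basis is complete,
$\Pi_ne$ converges almost surely, term by term, to a sequence $\xi$
whose terms are independent $N(0,I)$ given $\TT$.
The difference
\begin{equation}\label{eq:gamma}
  \gamma=e-\xi=\lim_n(I-\Pi_n)e
\end{equation}
is $\TT$-measurable and orthogonal to every $V_n$.
Put $g_t=\Omega^{-1/2}\gamma_t$ and $\hat\theta=(A,\Omega,g)$.
Then $\hat\theta\in\Theta$,
and the law of the path given $\TT$ is $P_{\hat\theta}$.
This is the required representation.

\subsection*{Step 4: uniqueness and the stable case}

The triple $\hat\theta$ is a measurable function of the path
that does not depend on $P$:
compute $C$ for $n=n_0$, read $K$ from $C^{-1}$, factorize, and use (\ref{eq:gamma}).
Under $P_\theta$ the conditional law of $(y_1,\ldots,y_n)$
given $y_{n+1},\ldots,y_T$ is (\ref{eq:gibbs}) for every $T\ge n+p$,
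with $K$ obtained from $\theta$.
So the construction returns the true $A$ and $\Omega$.
It also returns the true $\gamma$,
because $\Pi_n\gamma=0$ and $\Pi_n(e-\gamma)\to e-\gamma$.
Hence $P_\theta\{\hat\theta=\theta\}=1$,
and $\mu$ must be the law of $\hat\theta$ under $P$.

Finally, let $\sum_{t\le T}|y_t|^2=O(T)$ hold $P_\theta$-almost surely.
Suppose that $a^*(I-\sum_jA_jz^j)=0$ for some $a\ne0$ and $|z|=1$.
Then the sum
\begin{equation*}
  \sum_{t=1}^Tz^ta^*(\Omega g_t+\epsilon_t)
  =\sum_{t=1}^Tz^ta^*\Bigl(y_t-\sum_jA_jy_{t-j}\Bigr)
\end{equation*}
telescopes and is $O(1+|x_T|)$.
It is also Gaussian with variance $Ta^*\Omega a$.
So $|x_T|$, and with it $T^{-1}\sum_{t\le T}|y_t|^2$,
tends to infinity in probability, which is a contradiction.
Thus $A$ is stable.
Now $\mathcal{A}^k$ decays exponentially while $g_t=O(\sqrt t)$,
and iterating (\ref{eq:companion}) gives $g=0$.
This completes the proof of Theorem \ref{thm:representation}
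and Corollary \ref{cor:tests}.

\medskip

The closest result in the literature is
Diaconis and Freedman's \cite{diaconis/freedman}
de Finetti theorem for Markov chains with countably many states,
in which the summary consists of the transition counts.
It assumes recurrence and fails without it.
Summarizing statistics for stationary sequences go back to Freedman \cite{freedman}.
The general theory (see Lauritzen \cite{lauritzen})
provides decompositions into extreme points
but leaves those points to be identified in each model.
For the normal linear model with a fixed design
see Diaconis, Eaton, and Lauritzen \cite{diaconis/eaton/lauritzen};
Step 1 reduces our problem to that setting.
I have not found the identification for autoregression, even when $d=p=1$.

Several ingredients of the proof are borrowed.
Conditioning on separators is Besag's \cite{besag} coding device.
The passage to (\ref{eq:gibbs}) is an equivalence of ensembles
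in the sense of statistical mechanics (cf.\ \cite{aizenman}),
obtained here with no restriction on the growth of the path.
Step 3 is a half-line version of the known description of Gaussian Gibbs measures
as a Gaussian field plus a harmonic function (\cite{georgii}, Chapter 13).

\section{Derivation of the exact test}

When $\sigma_{T-1}$ is updated to $\sigma_T$,
the observation $y_{T-p}$ is discarded.
We will bet on it.

Let $T\ge T_0=n_0+p+1$.
For fixed $y_{T-p}=y$ and $x_T=x$,
the map $(y_1,\ldots,y_{T-p-1})\mapsto\Gamma(T)$
is proper and is a submersion almost everywhere.
So it sends Lebesgue measure to a measure with a density $Z_T(\cdot\,;y,x)$.
Under every summarizable law, the conditional density of $y_{T-p}$ given $\sigma_T$ is
\begin{equation*}
  \pi_T(y)\propto Z_T(\Gamma(T);y,x_T).
\end{equation*}
The bound (\ref{eq:fourier}) below, applied to white noise,
shows that for all large $T$ there is a version of $Z_T$
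continuous in its first argument, and I use that version.

Define $u_T\in[0,1]^d$ by letting its $i$th coordinate be
the conditional distribution function, under $\pi_T$,
of the $i$th coordinate of $y$ given the preceding ones,
evaluated at $y=y_{T-p}$.
(On the null set where this is undefined, put $u_T=0$.)
Then $u_T$ is uniform and independent of $\sigma_T$.

In fact $(u_{T_0},\ldots,u_T)$ is uniform and independent of $\sigma_T$.
It suffices to check this when the $y_t$ are independent $N(0,I)$,
since the likelihood ratio of any other summarizable law is a function of $\sigma_T$.
If the claim holds for $T-1$,
then $(u_{T_0},\ldots,u_{T-1})$ is independent of $(\sigma_{T-1},y_T)$.
This pair determines $(\sigma_T,u_T)$, and the claim for $T$ follows.

For each $L\ge1$ choose a countable, uniformly dense subset
of the positive continuous probability densities on $[0,1]^{dL}$.
For $f$ in this subset and $r\in\{0,\ldots,L-1\}$,
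consider the law under which the first $r$ of the $u_t$ are independent and uniform
and the rest form independent groups of $L$ with density $f$.
Let $S^{f,r}_T$ be its density at $(u_{T_0},\ldots,u_T)$,
with $S^{f,r}_T=1$ for $T<T_0$.
With positive weights $c_{f,r}$ summing to 1, put
\begin{equation*}
  S^*_T=\sum_{L,f,r}c_{f,r}S^{f,r}_T.
\end{equation*}
Under every summarizable law this is a martingale in the filtration of the $u_t$,
and hence in its own filtration.

\subsection*{The behaviour of $u_T$ under an alternative}

Fix a regular alternative $Q$ and put $R_j=\Expect y_ty_{t-j}'$,
$R=(R_0,\ldots,R_p)$.
The matrix $R^{[p+1]}$ is positive definite because $Q$ has densities.
For any $R$ with this property,
the forward and backward Yule--Walker equations have stable solutions,
and the stationary Gaussian autoregression defined by the forward solution
has autocovariances $R_0,\ldots,R_p$ (Whittle \cite{whittle}).
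The solutions depend continuously on $R$.

Let $\eta_t=y_t-\tilde Ax_{t+p}$ be the error of the best linear predictor of $y_t$
from the next $p$ observations, and let $\tilde\Omega=\Expect\eta_t\eta_t'$.
Write $\tilde\Omega=JJ'$ with $J$ lower triangular with positive diagonal.
Put $U_T=\Phi(J^{-1}\eta_{T-p})$,
where the standard normal distribution function $\Phi$ acts on each coordinate.
I claim that
\begin{equation}\label{eq:cesaro}
  \frac1T\sum_{t=T_0}^T|u_t-U_t|\to0
  \quad\text{$Q$-almost surely}.
\end{equation}

Fix a path on which $\hat R=\Gamma(T)/T\to R$.
For large $T$ let $Y$ be the stationary Gaussian autoregression
with autocovariances $\hat R$.
Let $K$ be its tuple (\ref{eq:K}), and $\Gamma^Y$ the value of $\Gamma(T)$ for $Y$.
Put $n=T-p-1$.
The coefficients of $Y$ converge to stable ones.
So the eigenvalues of $K^{[n]}$, and those of the covariance matrix of
$(Y_1,\ldots,Y_n)$, stay in a fixed compact subinterval of $(0,\infty)$.

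Condition $Y$ on having the observed $x_0$ and $x_T$,
and let $\phi_T$ be the resulting Gaussian density of $Y_{T-p}$.
Condition further on $Y_{T-p}=y$,
and let $\psi_T(y)$ be the value at 0 of the continuous density of
$(\Gamma^Y-T\hat R)/\sqrt T$.
By (\ref{eq:energy}),
\begin{equation}\label{eq:product}
  \pi_T(y)\propto\phi_T(y)\psi_T(y).
\end{equation}

Under the second conditioning $(Y_1,\ldots,Y_n)$ is Gaussian with precision $K^{[n]}$.
After standardizing it to a vector $\zeta\sim N(0,I)$, we have for $\Lambda\in\EE$
\begin{equation*}
  \langle\Lambda,\Gamma^Y\rangle=\zeta'H\zeta+m'\zeta+m_0,
  \qquad
  H=(K^{[n]})^{-1/2}\Lambda^{[n]}(K^{[n]})^{-1/2}.
\end{equation*}
Below, $c$ stands for positive constants independent of $T$, $\Lambda$, $y$, and $x_T$.
The eigenvalues $\lambda_i$ of $H$ satisfy $|\lambda_i|\le|\Lambda|/c$
and $\sum_i\lambda_i^2\ge cT|\Lambda|^2$.
So at least $cT$ of them have $\lambda_i^2\ge c|\Lambda|^2$.
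Whatever $m$ and $m_0$ are, for large $T$ we obtain
\begin{multline}\label{eq:fourier}
  \left|\Expect\exp\bigl(\mathrm{i}\langle\Lambda,\Gamma^Y\rangle/\sqrt T\bigr)\right|
  \le\prod_i(1+4\lambda_i^2/T)^{-1/4}\\
  \le(1+c|\Lambda|^2/T)^{-cT}
  \le(1+c|\Lambda|^2)^{-\dim\EE}.
\end{multline}
The last function is integrable.
Hence the continuous density exists, and $\psi_T$ is bounded uniformly.

Now let $y$ and $x_T$ range over a bounded set.
The conditional mean of $(Y_1,\ldots,Y_n)$ is then $(K^{[n]})^{-1}$
applied to a vector of bounded norm, so $|m|+|m_0|=O(|\Lambda|)$.
The conditional covariance $(K^{[n]})^{-1}$ differs from the unconditional one
by a matrix of bounded norm and rank at most $(2p+1)d$,
so $\tr H=T\langle\Lambda,\hat R\rangle+O(|\Lambda|)$.
For fixed $\Lambda$, the characteristic function of $(\Gamma^Y-T\hat R)/\sqrt T$
is therefore
\begin{equation*}
  \prod_i\bigl(1-2\mathrm{i}\lambda_i/\sqrt T\bigr)^{-1/2}
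  \exp\bigl(-\mathrm{i}\lambda_i/\sqrt T\bigr)+o(1)
  =\exp(-\tr H^2/T)+o(1).
\end{equation*}
The quadratic form $\tr H^2/T$ lies between $c|\Lambda|^2$ and $|\Lambda|^2/c$
and does not involve $y$ or $x_T$.
Fourier inversion and (\ref{eq:fourier}) give $\psi_T(y)=\kappa_T+o(1)$,
uniformly on bounded sets, where $\kappa_T\ge c$ does not depend on $y$.

The covariances of $Y$ decay geometrically, uniformly in $T$,
so the influence of $x_0$ on $\phi_T$ vanishes.
For bounded $x_T$ its mean is $\tilde Ax_T+o(1)$
and its covariance is $\tilde\Omega+o(1)$.
By (\ref{eq:product}) and dominated convergence,
$u_T-U_T\to0$ along the times at which $(y_{T-p},x_T)$ lies in any fixed ball.
By the ergodic theorem, the frequency of the remaining times
is arbitrarily small when the ball is large.
This proves (\ref{eq:cesaro}).

\subsection*{The rates of growth}

Each $\ln f$ is bounded and uniformly continuous.
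By (\ref{eq:cesaro}) and the ergodic theorem,
\begin{equation*}
  \frac1T\sum_{r=0}^{L-1}\ln S^{f,r}_T
  =\frac1T\sum_{t=T_0}^{T-L}\ln f(u_{t+1},\ldots,u_{t+L})+o(1)
  \to\Expect\ln f(U_1,\ldots,U_L).
\end{equation*}
So $\liminf T^{-1}\ln S^*_T$ is at least $1/L$ times this limit.
By the Donsker--Varadhan formula, the supremum of the limit over $f$
is the Kullback--Leibler divergence of $(U_1,\ldots,U_L)$ from the uniform law.
This equals
$\frac L2\ln\det(2\pi\mathrm{e}\,\tilde\Omega)-h(\eta_1,\ldots,\eta_L)$,
where $h$ is differential entropy.
Letting $L\to\infty$ gives
\begin{equation*}
  \liminf_{T\to\infty}T^{-1}\ln S^*_T
  \ge\tfrac12\ln\det(2\pi\mathrm{e}\,\tilde\Omega)-h(\eta_0\mid\eta_1,\eta_2,\ldots).
\end{equation*}
(The entropy rate equals this conditional entropy, also when it is $-\infty$,
by the chain rule and the continuity of divergence
along increasing $\sigma$-algebras; see \cite{gray}.)

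Both $\det\tilde\Omega$ and $\det\Omega_Q$ equal $\det R^{[p+1]}/\det R^{[p]}$.
As the backward coefficients are stable,
$y_t$ is an $L^2$-convergent series in $\eta_t,\eta_{t+1},\ldots$.
Hence $(\eta_t)_{t\ge1}$ and $(y_t)_{t\ge1}$
generate the same completed $\sigma$-algebra,
and $\eta_0-y_0$ is measurable with respect to it.
It follows that
$h(\eta_0\mid\eta_1,\ldots)=h(y_0\mid y_1,\ldots)=h(Q)$.
This is the lower bound in (a); the upper bound will follow from (b).

For (b) we may assume $h(Q)>-\infty$.
Let $f^Q_T$ be the density of $(y_1,\ldots,y_T)$ given $x_0$ under $Q$,
and $f_T$ that under $P_Q$.
Barron's ergodic theorem for densities \cite{barron}
and the ordinary ergodic theorem give, $Q$-almost surely,
\begin{equation}\label{eq:aep}
  T^{-1}\ln f^Q_T\to-h(Q),
  \qquad
  T^{-1}\ln f_T\to-\tfrac12\ln\det(2\pi\mathrm{e}\,\Omega_Q).
\end{equation}
The $Q$-expectation of $S_Tf_T/f^Q_T$ is at most 1.
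By Markov's inequality and the Borel--Cantelli lemma,
$S_T\le T^2f^Q_T/f_T$ eventually, and (b) follows.

For (c), take any $\theta\in\Theta$ and put $n=T-p$.
From $\Pi_n\gamma=0$ and (\ref{eq:outside}),
\begin{equation*}
  \sum_{t=1}^T|e_t-\gamma_t|^2
  \ge|\Pi_ne|^2
  \ge\sum_{t=1}^T\bigl(|e_t|^2-|e^\circ_t|^2\bigr)
  =\tr(FX_TF'),
\end{equation*}
where $F=(F_0,\ldots,F_p)$.
Here $X_T=\sum_{t\le T}(z_tz_t'-z^\circ_t(z^\circ_t)')$,
$z_t=(y_t,\ldots,y_{t-p})$,
and $z_t^\circ$ is $z_t$ with $y_1,\ldots,y_n$ replaced by zero.
The matrix $X_T$ does not depend on $\theta$.
Since $|y_T|^2=o(T)$, we have $X_T/T\to\Expect z_tz_t'$ almost surely.
Maximizing over all $A$ and $\Omega$, as in least squares, gives
\begin{equation*}
  \sup_{\theta\in\Theta}\ln f_{\theta,T}
  \le-\tfrac T2\ln\det(2\pi\mathrm{e}\,\Omega_Q)+o(T).
\end{equation*}
Now (c) follows from (\ref{eq:aep}) and Corollary \ref{cor:tests},
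and Theorem \ref{thm:test} is proved.

\medskip

The variables $u_T$ are conditional probability integral transforms
in the sense of O'Reilly and Quesenberry \cite{oreilly}.
Their independence, and the idea of betting on them,
come from the theory of online compression models
of Vovk, Gammerman, and Shafer \cite{alrw},
which treats exchangeable sequences, Gaussian linear models, and Markov chains.
The role of the smaller filtration is discussed,
for exchangeability, in \cite{ramdas,saha}.
Conservative tests of composite models can also be obtained
by dividing a predictive likelihood by the maximum likelihood \cite{wasserman};
for related methods in autoregression see \cite{nguyen}.
The bound (b) is standard.
What Theorem \ref{thm:test} adds is that an exact martingale for the whole model
attains it, and that tests based on the summary have no positive rate.

\section{Examples}

Let $d=p=1$, the case studied in \cite{vovk}.
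By Theorem \ref{thm:representation} the extreme summarizable laws are
\begin{equation}\label{eq:scalar}
  y_t=\alpha y_{t-1}+c\,\alpha^{-t}+\omega\xi_t,
  \qquad |\alpha|\le1,\quad c\in\R,\quad\omega>0,
\end{equation}
with independent $N(0,1)$ variables $\xi_t$;
the middle term is absent when $\alpha=0$.
Table \ref{tab:scalar} lists the cases.

\begin{table}[bt]
\centering
\begin{tabular}{c|c|l}
\hline
Coefficient & Forcing & Process\\
\hline
$\alpha=0$ & none & white noise\\
$0<|\alpha|<1$ & $c\alpha^{-t}$ & stable autoregression with exponential trend\\
$\alpha=1$ & $c$ & random walk with drift\\
$\alpha=-1$ & $c(-1)^t$ & the same with alternating signs\\
\hline
\end{tabular}
\caption{\label{tab:scalar}The extreme summarizable laws for $d=p=1$.}
\end{table}

The explosive autoregression $y_t=\beta y_{t-1}+\xi_t$, $|\beta|>1$,
is not in the table.
On the unit circle $|1-\beta z|^2=\beta^2|1-z/\beta|^2$,
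so it is a mixture of the laws (\ref{eq:scalar})
with $\alpha=1/\beta$ and $\omega=|\alpha|$.
The mixing variable is
\begin{equation*}
  c=(1-\alpha^2)\lim_{t\to\infty}\beta^{-t}y_t
  \sim N\bigl((1-\alpha^2)y_0,\,(1-\alpha^2)\omega^2\bigr).
\end{equation*}
Thus explosive behaviour is stable behaviour
combined with ignorance about the size of a deterministic trend.
The normal mixing distribution in \cite{vovk} charges explosive coefficients,
and this formula converts it to the unique $\mu$ of Corollary \ref{cor:tests}.

The table also shows a limitation of $S^*$.
It remains a martingale under a Gaussian random walk with drift,
and so cannot detect the drift.
The summary can: $\exp(c(y_T-y_0)-c^2T/2)$
is a martingale test of the standard Gaussian random walk.
This agrees with Theorem \ref{thm:test},
since the alternative is not stationary.

\section{Directions of further research}

The following questions are left open.
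\begin{description}
\item[Finite horizon.]
  Suppose only that the density of $(y_1,\ldots,y_T)$ is a function of $\sigma_T$
  for one large $T$.
  How close is the law of the first few observations to a mixture of the $P_\theta$?
\item[Other summaries.]
  Steps 1 and 2 rely mainly on the summary being quadratic and of finite range.
  They may extend to models with deterministic terms and to spatial autoregressions.
\item[Non-stationary alternatives.]
  The process $S^*$ is valid for all roots,
  but its rate of growth has been found only for regular alternatives.
  Unit-root and explosive processes with non-Gaussian innovations
  are the natural next case.
\item[Computation.]
  The densities $Z_T$ are Fourier integrals over $\EE$,
  which is two-dimensional when $d=p=1$.
  I have not studied the numerical cost of $S^*$
  or its behaviour in small samples.
\end{description}

\end{document}
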